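# A SHORT PROOF THAT ALAM'S ESTIMATORS OF A MULTIVARIATE NORMAL MEAN ARE ADMISSIBLE AND MINIMAX

Claude

*Autonomous unpublished manuscript*

Alam (1973) constructed admissible minimax estimators of a normal mean in dimension $p\ge3$, for quadratic loss and known covariance $\sigma^2I$. We give a short, self-contained proof of his theorem over his whole range of parameters.

**0. Summary.** The shrinkage factor of Alam's estimator satisfies a Riccati equation and a linear inequality, both of which can be read off one power series. Inserted in Stein's identity, these two relations show that the estimator dominates the observation throughout Alam's range. They also give a Lipschitz bound on the approximating Bayes estimators, from which admissibility follows. Alam's general criterion for domination is not needed, and we prove it separately by a change of scale.

**1. Introduction.** We observe $X\sim N_p(\xi,\sigma^2I)$, with $\sigma$ known and $p\ge3$. The risk of an estimator $\delta$ is

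$$R_\delta(\xi)=E_\xi\|\delta(X)-\xi\|^2/\sigma^2. \tag{1.1}$$

The estimator $X$ is minimax with constant risk $p$, and Stein [11] proved it inadmissible. Alam [1] found a family of admissible estimators dominating it. He first extended a criterion of Baranchik [2], and then verified the extension using contiguous relations, asymptotic expansions and products of hypergeometric series. His proof of admissibility uses further asymptotics and Stein's reduction to spherically symmetric estimators.

Later work rests on the unbiased estimate of risk (Stein [12], Efron and Morris [5]). Maruyama [7] placed Alam's family in a larger minimax class, and Maruyama and Matsuda [8], [9] enlarged the class again. The risk estimate in [8] and [9] contains two different ratios of hypergeometric type. These are handled by integration by parts and correlation inequalities in [8], and by a division into cases in [9]. Admissibility can be deduced from the theory of Brown [4], or from a direct argument of Maruyama and Strawderman [10] for normal scale mixtures.

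In our proof there is only one ratio, and it is estimated only once. Kummer's equation removes the derivative from the risk estimate; Gao and You [6] make the same substitution, in the form of a posterior moment identity. Our contribution is to observe that a single linear inequality, Lemma 2.1, then gives both domination and admissibility. The lemma is proved by comparing series term by term, a device also used in [1], [8] and [9].

We consider estimators

$$\delta(X)=X\phi(\|X\|^2/\sigma^2), \tag{1.2}$$

and write $f_t(y)=y^{t+1}(1-\phi(y))$. Let $(\alpha)_n=\alpha(\alpha+1)\cdots(\alpha+n-1)$, with $(\alpha)_0=1$, and let $M(\alpha,\beta,z)=\sum_{n\ge0}(\alpha)_nz^n/((\beta)_n\,n!)$. Alam's estimator $\eta(X)$ is (1.2) with $\phi$ equal to

$$\phi_0(y)=\frac{2\nu}{p}\,\frac{M(\nu+1,\frac p2+1,\frac y2)}{M(\nu,\frac p2,\frac y2)}. \tag{1.3}$$

His range of parameters is $\nu_p\le\nu<1$, where

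$$\nu_p=\tfrac14\big(2p+5-(4p^2+8p-7)^{1/2}\big). \tag{1.4}$$

We prove both theorems of [1], keeping their numbers.

THEOREM 1.1. *Suppose that, for some $t\ge0$ and on $y>0$,* (i) *$f_t(y)$ is non-decreasing and* (ii) *$0\le y^{-t}f_t(y)<2p-4t-4$. Then $R_\delta(\xi)<p$ for every $\xi$, except in the trivial case where $\delta(X)=X$ almost surely.*

THEOREM 1.2. *Let $p\ge3$ and $0<\nu<1$. Then $\eta(X)$ is admissible. If*

$$2(1-\nu)(p+2)\le\nu(p-2\nu), \tag{1.5}$$

*and in particular if $\nu_p\le\nu<1$, then $R_\eta(\xi)<p$ for every $\xi$, so that $\eta(X)$ dominates $X$ and is minimax.*

The range (1.5) is wider than Alam's, but it is not new. It is the condition of Maruyama [7] specialized to this family (take $a=-\nu$, $b=\nu$ and $h\equiv1$ in Corollary 3.1 of [8]).

**2. Main results.** By rescaling we may take $\sigma=1$. We begin with Theorem 1.1, which is not used afterwards.

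Put $h(x)=1-\phi(\|x\|^2)$ and $b=p-2t-2$. Condition (ii) says that $0\le\|x\|^2h(x)<2b$ for $x\ne0$. Condition (i) says that $s^{2t+2}h(sx)$ is non-decreasing in $s>0$. Hence so is

$$J(s)=s^{2t+2}E_\xi h(sX)=s^{-b}(2\pi)^{-p/2}\int h(x)\,e^{-\|x/s-\xi\|^2/2}\,dx.$$

As $\|x\|^{-2}$ is locally integrable, we may differentiate under the integral sign. This gives

$$0\le J'(1)=E_\xi\big[h(X)\{X\cdot(X-\xi)-b\}\big].$$

Therefore

$$R_\delta(\xi)-p=E_\xi\big[h(X)^2\|X\|^2-2h(X)\,X\cdot(X-\xi)\big]\le E_\xi\big[h(X)\{\|X\|^2h(X)-2b\}\big].$$

The last expression is negative unless $h=0$ almost everywhere. This proves Theorem 1.1.

We turn to Theorem 1.2. Fix $0<\nu<1$ and put

$$c=\frac p2,\qquad a=c-\nu,\qquad k=\frac{(1-\nu)(c+1)}{\nu},\qquad F(z)=M(\nu,c,z),\qquad w=1-\frac{F'}{F}.$$

Throughout, $z=\|x\|^2/2$ and $Z=\|X\|^2/2$. Since $F'(z)=(\nu/c)M(\nu+1,c+1,z)$, we have

$$\eta(x)=(1-w(z))\,x.$$

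Comparison of coefficients gives Kummer's equation $zF''+(c-z)F'=\nu F$. Divide it by $F$ and use $F''/F=(1-w)^2-w'$ to obtain

$$zw'+cw=a-zw(1-w). \tag{2.1}$$

Lemma 2.1, which closes this section, states that

$$0<w<1,\qquad zw<a+kw. \tag{2.2}$$

By (2.2), $w$ and $zw$ are bounded on $z\ge0$. By (2.1), so is $zw'$.

*The Bayes estimators.* For $\lambda>0$ we take the finite, unnormalized prior density

$$\pi_\lambda(\xi)=\|\xi\|^{2\nu-p}e^{-\lambda\|\xi\|^2/2}.$$

These are Alam's gamma priors on $\|\xi\|^2/2$, with the direction of $\xi$ made uniform.

Let $V$ have density proportional to $\pi_1$, and let $N\sim N_p(0,I)$. Both vectors are spherically symmetric, and $\|V\|^2/2$ and $\|N\|^2/2$ are standard gamma variables with shapes $\nu$ and $c$. So the odd moments of $x\cdot V$ vanish, and its moment of order $2n$ is $(\nu)_n/(c)_n$ times that of $x\cdot N$. Since $Ee^{x\cdot N}=\sum z^n/n!$, it follows that $Ee^{x\cdot V}=F(z)$.

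Put $s=1/(1+\lambda)$. The posterior density under $\pi_\lambda$ is proportional to $e^{x\cdot\xi}\pi_{1+\lambda}(\xi)$, and $\pi_{1+\lambda}$ is proportional to the density of $s^{1/2}V$. The posterior mean is therefore

$$\eta_\lambda(x)=\nabla_x\log F(sz)=s\,(1-w(sz))\,x. \tag{2.3}$$

*Domination.* Stein's identity [12] states that $E_\xi[(X-\xi)\cdot g(X)]=E_\xi\operatorname{div}g(X)$ whenever $g:\mathbb R^p\to\mathbb R^p$ has bounded continuous first derivatives. It applies to $g(x)=w(z)x$, because $w$ and $zw'$ are bounded. Here $\operatorname{div}g=2(zw'+cw)$. Writing $w$ for $w(Z)$ and using (2.1), we get

$$R_\eta(\xi)-p=E_\xi\big[2Zw^2-4(Zw'+cw)\big]=E_\xi\big[2Zw(2-w)-4a\big].$$

Condition (1.5) says exactly that $k\le a/2$. In that case (2.2) gives $2Zw<a(2+w)$, and so

$$R_\eta(\xi)-p<E_\xi\big[a(2+w)(2-w)-4a\big]=-a\,E_\xi w^2<0. \tag{2.4}$$

It remains to check that (1.5) covers Alam's range. The number $\nu_p$ is the smaller zero of the concave quadratic $q(\nu)=-4\nu^2+(4p+10)\nu-3p-8$, and $q(0)<0<p-2=q(1)$. Thus $0<\nu_p<1$, and for $\nu_p\le\nu<1$ we have $q(\nu)\ge0$ and

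$$\nu(p-2\nu)-2(1-\nu)(p+2)=q(\nu)+(1-\nu)(p+4-2\nu)>0.$$

The domination in Theorem 1.2 is now established, once we supply the lemma.

LEMMA 2.1. *For $p\ge3$ and $0<\nu<1$, the inequalities* (2.2) *hold for all $z\ge0$.*

PROOF. Write $F=\sum_{n\ge0}u_n$, where $u_n=(\nu)_nz^n/((c)_n\,n!)$. Then

$$F'=\sum_{n\ge0}\frac{\nu+n}{c+n}\,u_n,\qquad F-F'=a\sum_{n\ge0}\frac{u_n}{c+n}.$$

Both sums are positive, so $0<w<1$. For $n\ge1$ the ratio $(c+n)/(\nu+n-1)$ is largest at $n=1$, whence

$$\frac{z\,u_{n-1}}{c+n-1}=\frac{n\,u_n}{\nu+n-1}=\Big(1+\frac{1-\nu}{\nu+n-1}\Big)u_n\le\Big(1+\frac{k}{c+n}\Big)u_n.$$

Sum over $n\ge1$, add the positive term with $n=0$ on the right, and multiply by $a$. The result is $z(F-F')<aF+k(F-F')$. Division by $F$ completes the proof. ∎

**3. Admissibility of $\eta(X)$.** We use the method of Blyth [3], working in the class of all estimators. By Jensen's inequality it is enough to consider non-randomized competitors. For $g:\mathbb R^p\to\mathbb R^p$ and $0<\lambda\le1$, define an $L^2$ norm by

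$$\|g\|_\lambda^2=\int E_\xi\|g(X)\|^2\,\pi_\lambda(\xi)\,d\xi.$$

This norm increases as $\lambda$ decreases.

Let $d$ be any estimator with $R_d\le R_\eta$ everywhere. Both risks are $\pi_\lambda$-integrable, because $\|\eta(x)\|\le\|x\|$. As $\eta_\lambda$ is the posterior mean,

$$\int R_d\,\pi_\lambda\,d\xi=\int R_{\eta_\lambda}\pi_\lambda\,d\xi+\|d-\eta_\lambda\|_\lambda^2,$$

and the same holds with $\eta$ in place of $d$. Hence $\|d-\eta_\lambda\|_\lambda\le\|\eta-\eta_\lambda\|_\lambda$, and the triangle inequality gives

$$\|d-\eta\|_1\le\|d-\eta\|_\lambda\le2\|\eta-\eta_\lambda\|_\lambda. \tag{3.1}$$

The factor $s(1-w(sz))$ in (2.3) has derivative $1-w(sz)-sz\,w'(sz)$ with respect to $s$. Since $w$ and $zw'$ are bounded, this derivative is bounded in absolute value by a constant $C$ depending only on $p$ and $\nu$. The value $s=1$ gives $\eta$, and $1-s\le\lambda$. Therefore $\|\eta(x)-\eta_\lambda(x)\|\le C\lambda\|x\|$. Substituting $\xi=\lambda^{-1/2}v$, we obtain

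$$\|\eta-\eta_\lambda\|_\lambda^2\le C^2\lambda^2\int(p+\|\xi\|^2)\,\pi_\lambda(\xi)\,d\xi=C^2\lambda^{1-\nu}\int(\lambda p+\|v\|^2)\,\pi_1(v)\,dv. \tag{3.2}$$

Because $\nu<1$, the right-hand side tends to $0$ as $\lambda\to0$. By (3.1), $d=\eta$ almost everywhere, so $R_d=R_\eta$. Thus no estimator dominates $\eta(X)$, and the proof of Theorem 1.2 is complete. ∎

## REFERENCES

[1] ALAM, K. (1973). A family of admissible minimax estimators of the mean of a multivariate normal distribution. *Ann. Statist.* **1** 517–525.

[2] BARANCHIK, A. J. (1970). A family of minimax estimators of the mean of a multivariate normal distribution. *Ann. Math. Statist.* **41** 642–645.

[3] BLYTH, C. R. (1951). On minimax statistical decision procedures and their admissibility. *Ann. Math. Statist.* **22** 22–42.

[4] BROWN, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Ann. Math. Statist.* **42** 855–903.

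[5] EFRON, B. and MORRIS, C. (1976). Families of minimax estimators of the mean of a multivariate normal distribution. *Ann. Statist.* **4** 11–21.

[6] GAO, W. Y. and YOU, Z. (2026). Variance or standard deviation? Shell geometry and global-scale priors in high-dimensional shrinkage. arXiv:2606.23509.

[7] MARUYAMA, Y. (1998). A unified and broadened class of admissible minimax estimators of a multivariate normal mean. *J. Multivariate Anal.* **64** 196–205.

[8] MARUYAMA, Y. and MATSUDA, T. (2023). Minimaxity under half-Cauchy type priors. arXiv:2308.09339.

[9] MARUYAMA, Y. and MATSUDA, T. (2024). Minimaxity under the half-Cauchy prior. arXiv:2406.08892.

[10] MARUYAMA, Y. and STRAWDERMAN, W. E. (2021). A review of Brown 1971 (in)admissibility results under scale mixtures of Gaussian priors. arXiv:2110.01945.

[11] STEIN, C. (1956). Inadmissibility of the usual estimator for the mean of a multivariate normal distribution. *Proc. Third Berkeley Symp. Math. Statist. Prob.* **1** 197–206. Univ. of California Press.

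[12] STEIN, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* **9** 1135–1151.
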